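\documentclass[twoside,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ceil}[1]{\left\lceil#1\right\rceil}
\newcommand{\secref}[1]{Sec.~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}
\newcommand{\algref}[1]{Algorithm~\ref{#1}}

\title{A Short Proof of the Regret Bound for\\ Robust Distributed Online Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When examples arrive too quickly for one processor, online prediction has to be spread over a network whose nodes may lag or fail. Dekel, Gilad-Bachrach, Shamir and Xiao proposed the ADMB algorithm for this setting, and bounded its expected regret over the periods in which a connected set of nodes works properly. We give a shorter proof of their bound, with the same constants. Their two-phase analysis of the network is replaced by one chain of inequalities that begins and ends at the same state. Read literally, the original statement is false, for two reasons that concern ties between predictors. We make the two corrections that its proof tacitly relies on, and show that neither can be omitted. The same argument proves the bound under the original failure model for a variant that keeps tied predictors.
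\end{abstract}

\section{Introduction}

An online prediction system answers a stream of requests and learns from them as it goes. If the stream is split among many nodes, they must pool what they learn in order to compete with a single fast processor. The distributed mini-batch (DMB) algorithm \cite{DMB} does so by averaging gradients taken at a common predictor, which requires the nodes to work in lockstep.

In \cite{Robust}, Dekel, Gilad-Bachrach, Shamir and Xiao removed this requirement with the asynchronous DMB (ADMB) algorithm; see also \cite{ICML}. Their main result, \cite[Theorem~3]{Robust}, bounds its regret, and we know of no proof other than theirs. That proof first shows that updates spread quickly. It then bounds the time between updates in two phases, agreement on the predictor of a distinguished node and accumulation of gradients, with a separate case for an update that comes early.

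Our proof needs neither the phases nor the cases. States are totally ordered, and can only increase along a chain of messages. If some node makes no progress during a period, then every state held in the middle of the period is bounded above and below by the same state. All the gradients computed there are therefore delivered to that node, and force it to update.

Two points in \cite{Robust} have to be corrected first:
\begin{itemize}
\item Its proof needs one predictor to win all ties, but its pseudo-code compares the indices of the sender and the receiver, which does not ensure this. We let the index travel with the predictor.
\item Its proof needs the agreed predictor to stay in place until the next update, but a malfunctioning node can displace it by winning a tie. We exclude this event during the periods in which regret is counted.
\end{itemize}

The ingredients of the argument are classical. Ordering by a counter and an identifier, monotonically along message chains, follows Lamport \cite{Lamport}. Trimming an interval by the network delay is familiar from chain-growth bounds for longest-chain protocols \cite{PSS,Sleepy}. The last step, from the number of updates to the regret, is the online-to-batch conversion \cite{CCG}, used just as in \cite{Robust}.

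\secref{sec:main} contains the algorithm and the whole proof. \secref{sec:ties}, on which the proof does not depend, shows that the bound fails without either correction, and treats other ways of handling ties.

\section{Background}

Examples $z$ are drawn independently from a fixed distribution. A node predicts a point $w$ in a convex set $W$ before seeing $z$, and then pays $f(w,z)$, where $f$ is convex and differentiable in $w$. Let $F(w)=\E_z f(w,z)$, and let $w^\star$ minimize $F$ over $W$. The regret on a set of examples is the sum of $f(w,z)-f(w^\star,z)$ over that set. We assume that
\[
\E_z\|\nabla_w f(w,z)-\nabla F(w)\|^2\le\sigma^2\qquad\text{for all } w\in W,
\]
so a gradient averaged over at least $b$ independent examples has variance at most $\sigma^2/b$.

A serial update rule starts from $w_1$, and computes $w_{p+1}$ from the gradient at $w_p$ averaged over a fresh batch of examples. It has the \emph{serial regret bound} $\psi$ if, whenever it is tuned for a bound $\nu^2$ on the variance of these gradients,
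\begin{equation}\label{eq:serial}
\sum_{p=1}^{n}\E\left[F(w_p)-F(w^\star)\right]\le\psi(\nu^2,n)\qquad\text{for all } n.
\end{equation}
The left side is the expected regret on the batch-averaged losses, since $w_p$ is independent of the $p$-th batch. As in the proof in \cite{Robust}, the batches may have different sizes. The typical bound is $\psi(\nu^2,n)=2D^2L+2D\nu\sqrt n$, where $L$ is the Lipschitz constant of $\nabla_w f$ and $D$ measures the size of $W$. For instance, if $\nabla F(w^\star)=0$ and $D=\operatorname{diam}(W)/\sqrt2$, then projected gradient descent with step sizes $1/(L+\nu\sqrt p/D)$ has this bound \cite[Theorem~1 and the remarks after Theorem~2]{DMB}.

\section{Robust Learning with Ordered States}\label{sec:main}

\subsection{Description of the Algorithm}

The nodes communicate along an acyclic graph. There are two parameters, a batch size $b$ and a messaging interval $t$. Each node $x$ stores the following:
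\begin{itemize}
\item A \emph{state} $S_x$. It consists of a predictor $w_v$ (with any memory the update rule needs), its \emph{level} $v$, the average $\bar w=\frac1v\sum_{p=1}^v w_p$ of the predictors leading up to it, and a unique \emph{label}, such as the index of its creator and the local time of creation. All nodes start from the same state of level $1$.
\item One \emph{slot} for itself and one for each neighbor, all initially empty. A slot holds gradients computed at the current state. Only their sum and their number are actually stored or sent.
\end{itemize}
We write $S\prec S'$ if $S'$ has a higher level than $S$, or the same level and a smaller label. This is a total order. The operations of a node are given in \algref{alg:admb}. Each is atomic and takes effect when it ends, and $S_x(\tau)$ denotes the state of $x$ at time $\tau$.

\begin{algorithm}[t]
\DontPrintSemicolon
\textbf{On a request:} predict $\bar w$, receive $z$, and add $\nabla_w f(w_v,z)$ to slot $x$\;
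\textbf{Every $t$ time--units:} send each neighbor $u$ the state $S_x$ and the contents of all slots except slot $u$\;
\textbf{On a message $(S,A)$ from $u$:}\;
\quad if $S\succ S_x$, set $S_x:=S$ and empty all slots\;
\quad if now $S=S_x$, overwrite slot $u$ with $A$\;
\textbf{At the end of each operation:} if the slots hold at least $b$ gradients, apply the update rule to their average, move to the resulting state of level $v+1$, and empty all slots\;
\caption{ADMB at node $x$.}\label{alg:admb}
\end{algorithm}

Apart from comparing states by their labels, this is the algorithm of \cite{Robust}. In two details we follow the text and proof of that paper rather than its pseudo-code: received gradients enter only the sender's slot, and $\bar w$ includes $w_1$.

Nodes may stall or restart from the initial state, and messages may be delayed or lost. The \emph{schedule}, meaning the timing and location of all arrivals, operations and failures, is arbitrary but independent of the values of the examples. This independence is implicit in \cite{Robust}.

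No example is ever counted twice in a batch. Indeed, slot $u$ is overwritten by each message it accepts and is never sent back to $u$. By induction, it holds distinct gradients, all computed on $u$'s side of the edge $xu$.

\subsection{Analysis}

Fix a connected set $G$ of nodes with diameter $d'$, and put
\[
\Delta=(t+2)d',\qquad \mu=b+2\Delta M .
\]
Following \cite{Robust}, we call $G$ \emph{good} during a time interval if:
\begin{itemize}
\item Its nodes run the algorithm without failing.
\item Messages between them are processed in order, within two time--units of being sent (one for latency and one for execution).
\item Together they handle at most $M$ examples per time--unit, and so at most $\Delta M$ in $\Delta$ time--units.
\end{itemize}
The nodes outside $G$ may follow any schedule.

We need one fact about communication. The slot of $y$ that \emph{faces} $x$ is slot $y$ if $x=y$, and otherwise the slot of the neighbor of $y$ on the path to $x$.

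\begin{lemma}\label{lem:chain}
Let $x,y\in G$ be at distance $h$, and let $G$ be good during $[\tau,\tau']$, where $\tau'\ge\tau+(t+2)h$. Then $S_x(\tau)\preceq S_y(\tau')$. If equality holds, every gradient in $x$'s own slot at time $\tau$ is, at time $\tau'$, in the slot of $y$ that faces $x$.
\end{lemma}

\begin{proof}
A working node's state never decreases, and its slots are emptied only when its state increases. This proves the case $h=0$. For $h>0$, let $u$ be the neighbor of $y$ toward $x$. The last message from $u$ that $y$ has processed by time $\tau'$ was sent at some time $\theta\ge\tau'-(t+2)$. By induction and the rule for incoming messages,
\[
S_x(\tau)\preceq S_u(\theta)\preceq S_y(\tau').
\]
If the two ends agree, so do all three states. By induction, the gradients in question were then in the slot of $u$ facing $x$, so the message carried them to $y$, whose slot $u$ has not changed since.
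\end{proof}

An interval $(s,e]$ is a \emph{good time period} if:
\begin{itemize}
\item[(a)] $G$ is good during $[s-\Delta,e]$.
\item[(b)] $G$ handles $\mu$ examples during $(s,e]$.
\item[(c)] During $(s,e]$, no node of $G$ adopts from outside $G$ a state of the level it already has.
\end{itemize}
Between consecutive periods, we require only that some node of $G$ keeps running, however slowly, without a restart. Except for (c), these are the conditions of \cite{Robust}. Condition (c) is our second correction. It allows outside nodes to contribute gradients and states of higher level, and it is vacuous if $G$ is a whole component of the working network.

\begin{theorem}\label{thm:main}
Let the update rule have the serial regret bound $\psi$, with $\psi(\nu^2,n)/n$ non-increasing in $n$. If $G$ handles $m$ examples in a sequence of non-overlapping good time periods, then the expected regret on these examples is at most
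\[
\sum_{j=1}^{\ceil{m/\mu}}\frac{\mu}{j}\,\psi\left(\frac{\sigma^2}{b},j\right).
\]
For $\psi(\nu^2,n)=2D^2L+2D\nu\sqrt n$, this is at most
\[
2D^2L\bigl(b+2(t+2)d'M\bigr)(1+\log m)+4D\sigma\sqrt{\left(1+\frac{2(t+2)d'M}{b}\right)m}.
\]
\end{theorem}

Both bounds are those of \cite[Theorem~3]{Robust}. For a fixed network and $b=m^\rho$ with $0<\rho<1/2$, the second is $4D\sigma\sqrt m+o(\sqrt m)$.

\begin{proof}
We show by induction that all levels in $G$ are at least $j$ throughout the $j$-th period. This is trivial for $j=1$. Assume it for the $j$-th period $(s,e]$, let $S$ be the largest state held in $G$ at time $s$, and suppose that some $y\in G$ still has level $j$ at time $e$.

During the period, updates in $G$ produce only levels above $j$, and by (c) no state of level $j$ is adopted from outside. So at time $s$, the state $S_y(e)$ was already held by a node of $G$ or in transit from one, and hence $S_y(e)\preceq S$. The interval $(s+\Delta,e-\Delta]$ contains at least $\mu-2\Delta M=b$ examples, and for every $x\in G$, \lemref{lem:chain} gives
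\begin{equation}\label{eq:loop}
S\;\preceq\;S_x(s+\Delta)\;\preceq\;S_x(e-\Delta)\;\preceq\;S_y(e)\;\preceq\;S .
\end{equation}
Equality holds throughout. Thus no node of $G$ empties its slots in that interval, and by the equality case of the lemma, $y$ holds the gradients of all these examples at time $e$. This is impossible, since every operation leaves fewer than $b$ gradients.

All levels in $G$ therefore exceed $j$ at time $e$. If the next period starts within $\Delta$ time--units, no node fails in between. Otherwise, we apply \lemref{lem:chain} to the surviving node over the $\Delta$ time--units before that period. This completes the induction.

Now condition on the schedule. The algorithm branches only on levels, labels and counts, so this fixes which examples enter which update. An example $z$ of the $j$-th period is served by a state of some fixed level $v\ge j$. The predictors $w_1,\ldots,w_v$ behind that state form a serial run on fixed batches of at least $b$ earlier examples. These batches are disjoint, because each example yields a gradient for only one state. Since $z$ is independent of them, Jensen's inequality and \eqref{eq:serial} give
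\[
\E\left[f(\bar w,z)-f(w^\star,z)\right]
\le\frac1v\sum_{p=1}^v\E\left[F(w_p)-F(w^\star)\right]
\le\frac1v\,\psi\left(\frac{\sigma^2}{b},v\right)
\le\frac1j\,\psi\left(\frac{\sigma^2}{b},j\right).
\]
Summing over the $\mu$ examples in each of the $n=m/\mu$ periods proves the first bound. For the specific $\psi$, the estimates $\sum_{j\le n}1/j\le1+\log m$ and $\sum_{j\le n}1/\sqrt j\le2\sqrt n$ bound the sum by $2D^2L\mu(1+\log m)+4D\sigma\sqrt{\mu m/b}$, which is the second bound.
\end{proof}

\section{Robust Learning with Other Tie Rules}\label{sec:ties}

Under the \emph{sender rule} printed in \cite{Robust}, a node adopts a different predictor of its own level when the sender's index is smaller than its own. We first show that neither this rule nor unrestricted outside ties can be allowed in \thmref{thm:main}. We then show how each can be accommodated.

\subsection{Necessity of the Two Corrections}

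Let $W=[-1,1]$ and $f(w,z)=(w-z)^2/2$, with $z$ uniform on $W$. Use projected gradient descent from $w_1=0$, with $b=2$ and $t=M=1$. Nodes that each handle two examples in isolation reach states of level $2$, whose predictors are almost surely distinct. A prediction made with such a state has expected regret $c=\E[\bar w^2]/2>0$, an absolute constant. In both schedules below, all $m$ counted examples are served by such states, and $\mu=O(\log m)$. The expected regret is then $cm$, whereas the claimed bound is $o(m)$.

\paragraph{The sender rule.}
Let $G$ be the whole network, a complete binary tree whose $K$ leaves have the smallest indices. While the links are down, each leaf handles two examples. Then $G$ becomes good, and after $\Delta$ time--units the leaves handle one more example each, in turn. A leaf never loses a tie, so each state collects just one gradient and no update occurs. Here $\mu=2+12\log_2K$, and we count the first $m=\mu\lfloor K/\mu\rfloor$ of these examples.

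\paragraph{Outside ties.}
Let $G$ be a single node $x$, so that $\mu=2$. Attach to $x$ a path of $m$ outside nodes, with $m$ even and indices decreasing away from $x$. Each outside node handles two examples in isolation. Their states are then relayed to $x$ one at a time, nearest first, and $x$ handles one example after each arrival. Under either tie rule, $x$ adopts every arriving state and empties its slots, so it never updates. Conditions (a) and (b) hold, and only (c) fails.

\subsection{Recovering the Sender Rule}

\thmref{thm:main} does hold for the sender rule, with labels used only to test equality, if every node has at most one neighbor of smaller index, its \emph{parent}. Breadth-first numbering has this property.

To see this, note that the inequality in \lemref{lem:chain} remains true for levels. In the $j$-th period $(s,e]$, let $S$ be the state at time $s$ of the node $r\in G$ of smallest index. A node of $G$ at distance $h$ from $r$ that has level $j$ at a time in $[s+(t+2)h,e]$ must hold $S$ at that time. For $h=0$ this follows from (c). For $h>0$, the last message from its parent had level $j$, so it carried $S$ by induction, and no other neighbor can win a tie. Thus $S$ is the only state of level $j$ held in $G$ during $[s+\Delta,e]$. On that interval, equality at level $j$ is equality of states, so the proof of the equality case of the lemma applies to it. Reading \eqref{eq:loop} for levels now gives the same contradiction, and the rest of the proof is unchanged.

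\subsection{Adding Tolerance to Outside Ties}

Condition (c) can be removed by not breaking ties at all. Let each node keep every state of its current level that it has seen, each with its own slots, and discard them only when its level rises. It predicts with the largest of these states, computes a gradient at each of them for every example, and sends them all. It updates as soon as one of them has at least $b$ gradients, choosing the largest if there are several. The cost of an operation now grows with the number of tied states.

\begin{theorem}\label{thm:keep}
For this variant, \thmref{thm:main} holds with good time periods defined by (a) and (b) alone.
\end{theorem}

\begin{proof}
States and slots are discarded only when the level rises, so the induction in \lemref{lem:chain} applies with levels in place of states. It shows that the level of $x$ at time $\tau$ is at most that of $y$ at time $\tau'$. In case of equality, it shows that $y$ holds each state that $x$ held, together with $x$'s own gradients for it.

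Suppose that all levels in $G$ are at least $j$ during the period $(s,e]$, and that $y$ has level $j$ at time $e$. Let $S$ be any state held by $y$ at time $s$. It has level $j$, so \eqref{eq:loop} holds for levels, whatever the outside nodes do. Hence every node of $G$ holds $S$ throughout $[s+\Delta,e-\Delta]$, and $y$ has at least $b$ gradients for $S$ at time $e$, which is impossible.

Finally, all the gradients of one example belong to states of a single level, so the batches behind any state are still disjoint. The rest of the proof of \thmref{thm:main} applies as written.
\end{proof}

\end{document}
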